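# A Short Proof That Optimal Testing Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

An examiner must choose a budgeted set of questions and then pass or fail a student whose knowledge is described by a Bayesian network. Munie and Shoham showed that, unless P=NP, no efficient algorithm for this choice improves on the factor of 2 obtained by asking nothing. We give a simpler proof of their theorem at full strength. One case is a telescoping sum, and the other pairs each student who should pass with an indistinguishable student who should fail. The network has at most six parents per node, and the same pairing applies to oral exams.

## 1. Introduction

A professor preparing a qualifying exam has a long list of possible questions and time for only some of them. Without asking any, she can reach the right verdict at least half of the time by following her prior. With well-chosen questions she might reach it every time. Can an efficient algorithm find questions that are better than none?

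The main theorem of (Munie and Shoham 2008), their Theorem 4, says that in general it cannot: for every passing threshold strictly between 0 and 1, approximating the best written exam within a factor better than 2 is NP-hard.

We prove this theorem from two facts about a row of bits that starts at 0. First, the last bit is the parity of the number of places where the row changes value. Second, complementing the row from some place onward reverses the last bit, and creates or removes a change at that place only. In our network the last bit is the verdict and the questions ask about changes, so an exam that overlooks one place is worthless.

Section 2 recalls the model, and Section 3 discusses earlier work and the ideas we borrow. Section 4 contains the proof (Theorem 2) and compares it with the original. It also gives short arguments for the two other theorems about the basic model, on which Theorem 2 does not depend. Section 5 extends the proof to oral exams.

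## 2. The Model

We use the basic model of (Munie and Shoham 2008). A threshold $\theta$ is fixed, and an instance has the following parts:

- $\mathcal U$, a set of binary knowledge nodes;
- $\mathcal S$, a disjoint set of binary question nodes;
- $\mathcal B$, a Bayesian network on $\mathcal U\cup\mathcal S$ in which questions have no children; and
- a positive cost for each question, and a budget $b$.

A *state* is an assignment to $\mathcal U$ that has positive probability. The correct *verdict* $H$ is 1 if at least $\theta|\mathcal U|$ knowledge nodes equal 1, and is 0 otherwise.

A written exam, also called the *parallel mechanism*, is a set $A\subseteq\mathcal S$ of total cost at most $b$. The professor sees the answers to $A$ and makes a decision, earning utility 1 if it equals $H$ and 0 otherwise. Let $EU(A)$ be her expected utility under the best decision rule, and let $OPT$ be its maximum over all exams.

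One of the two constant decisions is right with probability at least $1/2$. Hence $1/2\le EU(A)\le OPT\le 1$, and every exam is a 2-approximation. We write $\oplus$ for addition modulo 2.

## 3. Related Work

Three lines of work bear on our proof. The original analysis of the model is the closest. Work on codes and learning uses similar reductions for other problems. Work on value of information treats similar selection problems with other objectives.

The only earlier proof of the theorem that we know is the one in (Munie and Shoham 2008). We keep two of its ideas: a covering problem is encoded by parity questions, and one bit is copied until it controls the threshold. Our contribution is a choice of variables and an argument that make its other ingredients unnecessary.

In coding theory, Berlekamp, McEliece, and van Tilborg (1978) proved decoding hard by observing that at most $b$ triples on $3b$ points sum to the all-ones vector exactly when they partition the points. We use a tight budget in the same way. Koch, Strassle, and Tan (2024) turn hardness of decoding into a gap between perfect prediction and random guessing, by passing to a linear span and applying Fourier analysis. Their results concern learning decision trees rather than the present model. Splitting a secret into random terms that telescope is a standard device in cryptography; see, for example, (Kilian 1988).

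On value of information, Krause and Guestrin (2005) prove a $(1-1/e)$ approximation threshold for information gain under a conditional independence assumption. In (Krause and Guestrin 2009) they prove that optimizing decision-theoretic value of information is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Chen and Waggoner (2017) give query lower bounds for signal selection in an oracle model, and use parity as a basic example of complementary signals.

## 4. Analyzing Written Exams

The only result we cite in our proofs is the NP-completeness of EXACT COVER BY 3-SETS (Garey and Johnson 1979, problem SP2):

> **X3C.** Given the set $\{1,\dots,n\}$, where $n=3b$, and a family $\mathcal T$ of its three-element subsets, decide whether some subfamily of $\mathcal T$ partitions it.

This is a special case of the covering problem from which the original proof starts. By counting, a subfamily of at most $b$ triples either is a partition or misses an element.

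### Complexity

We first deal with the endpoint $\theta=1$, which lies outside the approximation theorem. A single formula is enough.

**Claim 1.** *Let $\theta=1$, and let every question be the AND of its parents. Write $p=P(H=1)$, and let $p_A$ be the probability that all answers to $A$ are 1. Then*
$$EU(A)=\max(1-p,\ 1-p_A+p).$$

*Proof.* If $H=1$, all answers are 1. So with probability $1-p_A$ some answer is 0, and failing the student is correct. The remaining event has mass $p$ on $H=1$ and mass $p_A-p$ on $H=0$. Thus $EU(A)=1-p_A+\max(p,\,p_A-p)$. □

Now take $n$ independent fair knowledge bits, a unit-cost AND question for each triple, and budget $b$. If $A$ covers $m$ elements, then $p_A=2^{-m}$ and $p=2^{-n}$, so $EU(A)=1$ exactly when $A$ is a partition. Exact optimization is therefore NP-hard, although the posterior probability of $H=1$ is just $0$ or $p/p_A$. This is the reduction of Munie and Shoham's Theorem 1, applied to triples.

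### Approximation

We now come to the main theorem, which covers every other positive threshold.

**Theorem 2.** *Fix any $\theta\in(0,1)$. It is NP-hard to distinguish instances with $OPT=1$ from instances with $OPT=1/2$. Unless P=NP, no polynomial-time algorithm always returns an exam $A$ with $EU(A)>OPT/2$. Both statements hold with unit costs and at most six parents per node.*

*Proof.* Fix a positive integer $r$ with $1/r\le\min(\theta,1-\theta)$. Given an X3C instance, create $rn$ knowledge nodes. The nodes $K_1,\dots,K_n$ are independent fair bits, and $K_{n+1},\dots,K_{rn}$ are copies of $K_n$. The fraction of these nodes that differ from $K_n$ is less than $1/r$, so $H=K_n$.

As notation, put $K_0=0$ and $\Delta_i=K_{i-1}\oplus K_i$ for $1\le i\le n$. For each triple $T=\{i,j,k\}$ in $\mathcal T$, create the unit-cost question
$$S_T=\Delta_i\oplus\Delta_j\oplus\Delta_k .$$
It depends on at most six knowledge nodes, so the network, with all its tables, can be written in polynomial time. The budget is $b=n/3$. An exam $A$ is thus a set of at most $b$ triples, and there are two cases.

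*Case 1: $A$ is a partition.* The answers sum to
$$\bigoplus_{T\in A}S_T=\Delta_1\oplus\dots\oplus\Delta_n=K_n=H,$$
so $EU(A)=1$.

*Case 2: $A$ misses an element $i$.* Pair each state with the one obtained by complementing $K_i,K_{i+1},\dots,K_{rn}$. The two states are equally likely and have opposite verdicts. They agree on every $\Delta_j$ with $j\ne i$, so they give the same answers to $A$. Every decision rule is therefore right on exactly one state of each pair, and $EU(A)=1/2$.

Hence $OPT=1$ if $\mathcal T$ contains a partition, and $OPT=1/2$ otherwise. When a partition exists, any exam with $EU(A)>OPT/2$ is itself a partition. So we could decide X3C by running an algorithm with this guarantee and checking whether its output is a partition. □

The difficulty does not come from inference. Every node, and the verdict, is a parity of some of $K_1,\dots,K_n$, so posteriors can be computed by Gaussian elimination. The theorem therefore survives a belief update oracle, as in Munie and Shoham's Corollary 2.

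The original proof has four further ingredients, which are now gone.

1. **Closure under subsets.** Overlapping sets cancel in a parity. The original therefore adds a question for every nonempty proper subset of every set, and converts covers into disjoint covers. Here there is one question per triple, and the budget forces disjointness.
2. **The global parity node.** The original computes the verdict at a node with $n$ parents. Its table has $2^n$ rows, so a polynomial reduction needs a succinct encoding or another gadget. Here the differences $\Delta_i$ take the role of the original independent bits, and their parity $K_n$ is already a root of the network.
3. **A dichotomy for posteriors.** The original asserts that, given any set of parity answers, the verdict is either determined or uniform. The usual justification is linear algebra over $\mathbb F_2$.
4. **Recovery of a cover.** The original then asserts that a set of questions determining the verdict must yield a cover.

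The pairing in Case 2 replaces both of the last two steps, and it is proved in full.

### A Greedy Algorithm

Munie and Shoham also identify a tractable case, their Theorem 5, whose proof they defer to a full version. A network is *simple* if $\theta=1$, the knowledge nodes are independent, and the questions are exact copies of them, one for each. The greedy algorithm asks about the topics least likely to be known until the budget runs out. Since this rule ignores costs, we take the costs to be equal.

**Theorem 3.** *With equal costs, the greedy algorithm finds an optimal exam in every simple network.*

*Proof.* By Claim 1, $EU(A)$ is a nonincreasing function of $p_A$, which is the product of $P(K=1)$ over the topics $K$ that are asked about. The algorithm takes as many factors as it can, smallest first. All factors lie in $[0,1]$, so this minimizes the product. □

## 5. Extending to Oral Exams

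In an oral exam, or *sequential mechanism*, each question may depend on the earlier answers, and the total cost must always stay within the budget. Munie and Shoham show that this freedom can be very valuable. It does not help against our pairing.

**Corollary 4.** *Fix any $\theta\in(0,1)$. It is NP-hard to distinguish instances in which some written exam has expected utility 1 from instances in which every oral exam has expected utility $1/2$.*

*Proof.* Use the network of Theorem 2. If a partition exists, Case 1 applies. Suppose that none exists. A randomized strategy is a mixture of deterministic ones, so fix a deterministic strategy and one of its complete transcripts.

The at most $b$ triples in this transcript miss some element $i$. Complementing $K_i,\dots,K_{rn}$ preserves every answer in the transcript, and hence each successive choice of question. It therefore divides the states that produce the transcript into pairs of equally likely states with opposite verdicts. Given any transcript, the decision is right with probability $1/2$. □

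In particular, the optimal value of an oral exam is also NP-hard to approximate within a factor better than 2.

## 6. Summary

We have proved the factor-2 hardness of optimal testing for every threshold in $(0,1)$, with the exact gap between $1$ and $1/2$. Once the questions ask about differences between neighboring knowledge nodes, a partition reveals the verdict by telescoping, and one missed element hides it completely. The same argument gives explicit tables of constant size and covers oral exams.
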